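# A Short Proof for Generalized Linear Bandits with Limited Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sawarni, Das, Barman and Sinha showed that generalized linear contextual bandits admit $\widetilde O(\sqrt T)$ regret under limited adaptivity, with a leading term free of the non-linearity parameter $\kappa$. Their guarantees cover two settings: $O(\log\log T)$ batches fixed in advance for stochastic arm sets, and $\widetilde O(\log^2T)$ adaptively timed updates for adversarial arm sets. We give a short, self-contained proof of both guarantees, using modified algorithms. The only concentration result needed is a bound on a clipped prediction error of the maximum likelihood estimator. The proof uses no distributional optimal design, matrix concentration, self-normalized inequality or non-convex projection, and it gives sharper bounds. We also correct an exponent in the lower-order term of the original batched bound, and show that a correction is necessary.

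## 1 Introduction

In a contextual bandit problem, a learner repeatedly sees a set of arms, described by vectors in $\mathbb R^d$, plays one of them, and receives a random reward. Its regret is the expected reward lost over $T$ rounds by not always playing the best available arm. In a generalized linear model (GLM), the mean reward is a non-linear function of a linear score [FCGS10]. A direct reduction to linear bandits loses a power of $\kappa$, the inverse of the smallest slope of this function, and $\kappa$ can be exponentially large [FACF20].

In many applications the learner can change its policy only a few times. Two models of this constraint are standard. In setting **M1**, the rounds are divided in advance into $M$ batches, with one policy per batch [GHRZ19, RYZ21]. In setting **M2**, the learner chooses the update times as it goes [APS11].

Sawarni et al. [SDBS24] obtained $\kappa$-free leading terms in both settings, with the algorithms B-GLinCB and RS-GLinCB. Their analysis of **M1** combines the distributional optimal design theorem of [RYZ21] with matrix Chernoff and Bernstein bounds. Their analysis of **M2** uses the self-normalized inequality of [FACF20], two switching criteria and two non-convex projections. We show that both guarantees can be proved without these tools.

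### 1.1 Our Contributions

- We isolate one estimate, Lemma 2.2, that serves both settings. It bounds the variance-weighted squared error of the maximum likelihood estimator, with each error clipped at a constant.
- For **M1**, we derive the batched guarantee from this lemma and a linear recursion (Theorem 3.1). With $O(\log\log T)$ batches the leading term is $\widetilde O(d\sqrt{T/\hat\kappa})$, where $1/\hat\kappa$ is the average slope at the optimal arm. This removes the extra factor $\sqrt d$ that accompanies $\hat\kappa$ in [SDBS24].
- For **M2**, we derive the rarely-switching guarantee from the same lemma and one induction (Theorem 4.2). The algorithm has one estimator, one design matrix and one switching criterion. Its number of updates does not depend on $\kappa$.

### 1.2 Important Remarks on Contributions and Comparison with Prior Work

**Remark 1.1 (What is proved).** We prove that the guarantees of [SDBS24] are attained in the same model, with the same inputs and within the same adaptivity budgets. Changing the algorithms is part of the simplification, and we do not re-analyze the original pseudocode.

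The lower-order term of the original batched bound is printed with a factor $e^{2S}$, where $S$ bounds the norm of the parameter. For rewards in $[0,R]$, we prove that bound as printed when $R\le2$, and with $e^{2RS}$ in place of $e^{2S}$ for every $R$. Appendix D shows that no algorithm satisfies the printed form for all $R$.

**Remark 1.2 (Later work).** For multinomial logistic rewards, Midigeshi, Goyal and Sinha [MGS25] already use a single switching criterion with $\widetilde O(\log T)$ updates. Their batched algorithm still relies on distributional optimal design. Yu and Oh [YO26] treat GLMs with $O(\log\log T)$ parameter updates, but let the action rule change inside a batch, which **M1** forbids.

The closest work to our batched analysis is that of Qin and Zhang [QZ26], who combine an offline estimator with a design computed separately for each context. For GLMs, their leading term depends on the ratio of the largest slope to the smallest. Under full adaptivity, sharp GLM bounds based on the log-loss appear in [LYJ24, BARJS26].

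**Remark 1.3 (Origin of the ideas).** Lemma 2.2 applies the classical Hellinger argument for maximum likelihood [Zha06], in its martingale form [AKKS20]. Self-concordance of bounded GLMs, the $\kappa$-dependent warm-up with elimination, and the weights $\dot\mu/e$ come from [SDBS24]. The batch grid is from [GHRZ19], and determinant doubling is from [APS11].

Our batched sampling rule is a variant of the reweighted design of [ZFLM22], which extends inverse gap weighting [AL99]. Its analysis adapts the induction of [SX22]; see also [XZ20, QZ26]. Down-weighting uncertain arms is familiar from weighted ridge regression [ZG22].

Our additions are the use of the clipped error as the single statistical quantity, the exploration scale (5), and the induction in Lemma B.1 that replaces the projections.

## 2 Notations and Preliminaries

**Notations:** We write $\|x\|_{\mathbf M}=\sqrt{x^\top\mathbf Mx}$, $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. The length of an interval $J$ is $|J|$. A policy maps each finite arm set to a distribution on it. Ties are broken by fixed measurable rules, and $O(\cdot)$ hides only absolute constants.

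**Definition 2.1 (GLM).** Let $\nu$ be a finite measure on $[0,R]$ that is not concentrated at one point. Put
$$b(z)=\log\int e^{rz}\,\nu(dr),\qquad P_z(dr)=e^{rz-b(z)}\nu(dr).$$
Playing arm $x$ gives a reward with law $P_{\langle x,\theta^\star\rangle}$, where $\theta^\star$ is unknown. The link function $\mu=\dot b$ gives the mean of $P_z$.

Arms satisfy $\|x\|\le1$, and $\theta^\star\in\Theta:=\{\theta:\|\theta\|\le S\}$. We take $T\ge4$. We also take the known upper bounds $R,S$ to be at least $1$, as [SDBS24] do implicitly when they bound $1+2RS$ by a multiple of $RS$.

In round $t$ the learner sees $\mathcal X_t$, plays $x_t\in\mathcal X_t$ and receives $r_t$. Let $x_t^*$ be the best arm of $\mathcal X_t$, and $x^*$ that of a generic set $\mathcal X$. The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\big(\mu(\langle x_t^*,\theta^\star\rangle)-\mu(\langle x_t,\theta^\star\rangle)\big).$$

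**Problem 1:** The arm sets are i.i.d. from an unknown distribution $\mathcal D$. The learner works in setting **M1** with $M\ge2$ batches, and we bound $\mathbb E[\mathrm{Reg}_T]$.

**Problem 2:** The arm sets are chosen by an adversary. The learner works in setting **M2**, and we bound $\mathrm{Reg}_T$ with high probability.

### 2.1 Instance Dependent Non-Linearity Parameters

Let $\kappa$ be the largest value of $1/\dot\mu(\langle x,\theta^\star\rangle)$ over the arms that can be offered. As in [SDBS24], the learner knows $\kappa$, or an upper bound that then replaces it in the guarantees. For Problem 1, also set
$$\frac1{\hat\kappa}=\mathbb E_{\mathcal X\sim\mathcal D}\,\dot\mu(\langle x^*,\theta^\star\rangle)\ \le\ \frac1{\kappa^*}=\sup_{\mathcal X\in\mathrm{supp}(\mathcal D)}\dot\mu(\langle x^*,\theta^\star\rangle).$$
Our algorithms need neither $\hat\kappa$ nor $\kappa^*$.

**Normalization.** Dividing the rewards by $R$ and multiplying $\theta^\star$ by $R$ gives a GLM on $[0,1]$, under the substitution
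$$(S,\ \kappa,\ \hat\kappa,\ \dot\mu(\langle x,\theta^\star\rangle),\ \mathrm{Reg}_T)\ \mapsto\ (RS,\ R^2\kappa,\ R^2\hat\kappa,\ \dot\mu(\langle x,\theta^\star\rangle)/R^2,\ \mathrm{Reg}_T/R).\tag{1}$$
We therefore write the algorithms and their analysis for $R=1$, and state the guarantees for general $R$.

### 2.2 The Clipped Error

Differentiating $b$ shows that $\dot\mu(z)$ and $\ddot\mu(z)$ are the second and third central moments of $P_z$. Since $r\in[0,1]$, we have $0<\dot\mu\le1/4$ and $|\ddot\mu|\le\dot\mu$. Thus $\kappa\ge4$, and $\log\dot\mu$ is $1$-Lipschitz:
$$\dot\mu(z)\le e^{|z-z'|}\,\dot\mu(z').\tag{2}$$

Define the *clipped error*
$$q(x,\theta)=\dot\mu(\langle x,\theta^\star\rangle)\,\big(\langle x,\theta-\theta^\star\rangle^2\wedge1\big)\ \le\ 1/4.$$
A bound on the error removes the clipping. For any $c\ge1$,
$$|\langle x,\theta-\theta^\star\rangle|\le c\quad\Longrightarrow\quad\dot\mu(\langle x,\theta^\star\rangle)\langle x,\theta-\theta^\star\rangle^2\le c^2q(x,\theta).\tag{3}$$

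The log-loss of $t$ samples is $L_t(\theta)=\sum_{s\le t}\big(b(\langle x_s,\theta\rangle)-r_s\langle x_s,\theta\rangle\big)$. A maximum likelihood estimator (MLE) over a compact convex set is a minimizer of the log-loss on that set. The following key lemma is proved in Appendix C.

**Lemma 2.2.** *Let $(x_s,r_s)$ be a sequence of at most $T$ samples, adapted to a filtration $(\mathcal F_s)$, with $\|x_s\|\le1$. Suppose that $r_s$ has law $P_{\langle x_s,\theta^\star\rangle}$ given $\mathcal F_{s-1}$ and $x_s$. For $\delta\in(0,1)$, put*
$$Q_t(\theta)=\sum_{s\le t}\mathbb E[q(x_s,\theta)\mid\mathcal F_{s-1}],\qquad\gamma=24\,d\log(9ST/\delta).$$
*With probability at least $1-\delta$, for all $t$ and all $\theta\in\Theta$ with $L_t(\theta)\le L_t(\theta^\star)$, we have $Q_t(\theta)\le\gamma$.*

We use two cases.

- **Empirical form.** If $\mathcal F_{s-1}$ includes $x_s$, then $Q_t(\theta)=\sum_{s\le t}q(x_s,\theta)$.
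- **Population form.** For i.i.d. samples and their natural filtration, $Q_t(\theta)=t\,\mathbb E_x\,q(x,\theta)$.

### 2.3 Optimal Design Policies

**Lemma 2.3 ([KW60]).** *For any finite family $(y_i)$ in $\mathbb R^d$, there is a probability vector $\lambda$, called a G-optimal design, such that $y_jy_j^\top\preceq d\sum_i\lambda_iy_iy_i^\top$ for all $j$.*

*Proof.* Work in the span of the family, of dimension $d'\le d$. Choose $\lambda$ to maximize $\log\det\mathbf W$, where $\mathbf W=\sum_i\lambda_iy_iy_i^\top$. The derivative in the feasible direction $y_jy_j^\top-\mathbf W$ is $\|y_j\|_{\mathbf W^{-1}}^2-d'\le0$. By Cauchy–Schwarz, $\langle y_j,h\rangle^2\le d\|h\|_{\mathbf W}^2$ for all $h$. ∎

We write $\pi_G(\mathcal X)$ for a G-optimal design of $\mathcal X$.

## 3 B-GLinIGW

This section treats Problem 1. A warm-up batch gives upper and lower bounds on the relevant slopes for each arm set. The later batches use inverse gap weighting (IGW).

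**Batch Lengths:** Set $\delta=1/T$ in the definition of $\gamma$, and put
$$\alpha=T^{\frac1{2(1-2^{1-M})}},\qquad\rho^2=5\kappa S^2\gamma,\qquad\bar Z=S^2e^{2S},\qquad n=\big\lceil(d^3\gamma\rho^2\bar Z\alpha^2)^{1/3}\big\rceil.$$
Let $m_1=1$ and $m_k=\alpha\sqrt{m_{k-1}}=\alpha^{2-2^{2-k}}$, so that $m_M=T$. The warm-up has length $2n$, and batch $k\ge2$ has length $\lceil m_k\rceil$. Play stops after round $T$.

If $M$ exceeds $M_0=\lceil\log_2\log_2T\rceil+1$, we first replace it by $M_0$. This at most doubles $\alpha$, because $\alpha\ge\sqrt T$ for every $M$ and $\alpha\le2\sqrt T$ for $M=M_0$.

**Confidence Bounds:** From the first $n$ rounds, compute the MLE $\hat\theta_1$ over $\Theta$, together with
$$\mathbf V=\mathbf I+\sum_{t\le n}x_tx_t^\top,\qquad\Theta_1=\{\theta\in\Theta:\|\theta-\hat\theta_1\|_{\mathbf V}\le\rho\}.$$
For an arm set $\mathcal X$, let $u=\rho\max_{x\in\mathcal X}\|x\|_{\mathbf V^{-1}}$ and $\hat z=\max_{x\in\mathcal X}\langle x,\hat\theta_1\rangle$. The surviving arms and an interval containing their possible scores are
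$$\mathcal A=\{x\in\mathcal X:\langle x,\hat\theta_1\rangle\ge\hat z-2u\},\qquad J=[\hat z-3u,\ \hat z+u]\cap[-S,S].$$
Define
$$U=\max_J\dot\mu,\qquad w=\frac{\min_J\dot\mu}{(1\vee|J|)^2},\qquad Z=\frac{U^2}{w}.\tag{4}$$
All of these are functions of $\mathcal X$ that stay fixed after the warm-up. The factor $U$ converts score gaps into regret, and $w$ converts squared score errors into clipped errors.

**Sampling Rule:** The second half of the warm-up is used to estimate the mean of $Z$. For $k\ge2$, set
$$\hat v=\frac{\bar Z+\sum_{t=n+1}^{2n}Z(\mathcal X_t)}{n+1},\qquad\eta_k=\sqrt{\frac{d\gamma}{\hat v\,m_{k-1}}},\qquad\varepsilon_k(\mathcal X)=\eta_k\frac Uw.\tag{5}$$
For $x\in\mathcal A$, define the estimated gap and the acceptance probability
$$\hat g_k(x)=\max_{y\in\mathcal A}\langle y-x,\hat\theta_{k-1}\rangle,\qquad p_k(x)=\frac{\varepsilon_k}{\varepsilon_k+\hat g_k(x)}.$$
The policy $\pi_k$ draws $x\in\mathcal A$ from a G-optimal design of the family $(\sqrt{p_k(x)}\,x)_{x\in\mathcal A}$. It plays $x$ with probability $p_k(x)$. Otherwise it plays an arm of $\mathcal A$ with $\hat g_k=0$.

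> **Algorithm 1: B-GLinIGW**
>
> 1. For $2n$ rounds, play $x_t\sim\pi_G(\mathcal X_t)$. Then compute $\hat\theta_1$, $\mathbf V$ and $\hat v$.
> 2. For $k=2,\dots,M$, play $x_t\sim\pi_k(\mathcal X_t)$ throughout batch $k$. Then let $\hat\theta_k$ be the MLE over $\Theta_1$ on the samples of that batch.

**Theorem 3.1.** *For Problem 1, Algorithm 1 uses at most $M$ batches and satisfies $\mathbb E[\mathrm{Reg}_T]\le(\mathrm R_1+\mathrm R_2)\log\log T$, where*
$$\mathrm R_1=O\Big(d\,\alpha\sqrt{\log(RST)/\hat\kappa}\Big),\qquad\mathrm R_2=O\Big(\kappa^{1/3}d^{5/3}e^{RS}(\log T)^{2/3}\alpha^{2/3}\Big).$$

The proof is in Appendix A.

**Corollary 3.2 (The batched guarantee of [SDBS24]).** *Theorem 3.1 also holds with*
$$\mathrm R_1=O\Big((RS)^{3/2}d\,\Big(\sqrt{d/\hat\kappa}\wedge\sqrt{1/\kappa^*}\Big)\,\alpha\log T\Big),\qquad\mathrm R_2=O\Big(\kappa^{1/3}d^2e^{2RS}RS(\log T)^{2/3}\alpha^{2/3}\Big).$$
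*If $R\le2$, the factor $e^{2RS}$ can be replaced by $e^{2S}$.*

*Proof.* Use $\hat\kappa\ge\kappa^*$ and $\log(RST)\le RS\log T$. ∎

**Remark 3.3.** Eliminating arms in every batch requires a confidence width for every arm set. With G-optimal designs these widths can be too large by a factor $\sqrt d$, which is why [SDBS24] need distributional optimal design. Inverse gap weighting only needs the actual error to be small on average over $\mathcal D$, and Lemma 2.2 provides this directly. We use widths only from the warm-up, where the loss affects just $\mathrm R_2$.

## 4 RS-GLinUCB

For Problem 2 we use optimism with a weighted design matrix. The policy is determined by the pair $(\hat\theta_\tau,\mathbf H_\tau)$, so it changes only in Step 1.

> **Algorithm 2: RS-GLinUCB**
>
> Initialize $\mathbf H_1=S^{-2}\mathbf I$, $\tau=1$, $\hat\theta_1=0$ and $\beta=\sqrt{2\gamma}$. For $t=1,\dots,T$:
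>
> 1. If $\det\mathbf H_t>2\det\mathbf H_\tau$, set $\tau=t$ and $\hat\theta_\tau\in\arg\min_{\Theta}L_{t-1}$.
> 2. Play $x_t\in\arg\max_{x\in\mathcal X_t}\big\{\langle x,\hat\theta_\tau\rangle+\beta\|x\|_{\mathbf H_\tau^{-1}}\big\}$, and let $u_t=\beta\|x_t\|_{\mathbf H_\tau^{-1}}$.
> 3. Set $w_t=\dot\mu(\langle x_t,\hat\theta_\tau\rangle)/e$ if $u_t\le1$, and $w_t=1/(4\kappa S^2)$ otherwise.
> 4. Set $\mathbf H_{t+1}=\mathbf H_t+w_tx_tx_t^\top$.

The next two results are proved in Appendix B.

**Lemma 4.1.** *Algorithm 2 updates its policy at most $d\log_2(1+R^2S^2T)$ times.*

**Theorem 4.2.** *For Problem 2 and any $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 2 satisfies*
$$\mathrm{Reg}_T=O\Big(d\log(RST/\delta)\sqrt{\textstyle\sum_{t}\dot\mu(\langle x_t^*,\theta^\star\rangle)}+\kappa d^2R^5S^2\log^2(RST/\delta)\Big).$$

**Corollary 4.3 (The rarely-switching guarantee of [SDBS24]).** *Algorithm 2 makes $O(\kappa d^2R^6S^3\log^2(T/\delta))$ updates. With probability at least $1-\delta$,*
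$$\mathrm{Reg}_T=O\Big(dRS^{1/2}\log(ST/\delta)\sqrt{\textstyle\sum_{t}\dot\mu(\langle x_t^*,\theta^\star\rangle)}+\kappa d^2R^7S^3\log^2(ST/\delta)\Big).$$

*Proof.* Use $\kappa R^2\ge4$ and $\log(RST/\delta)\le R\log(ST/\delta)$. ∎

**Remark 4.4.** The first switching criterion of RS-GLinCB, its elimination step and its projections keep the relevant score errors bounded by a constant. Here a round with a wide confidence interval just receives a small weight. One potential argument both counts these rounds and bounds the regret of the others.

## 5 Conclusion and Future Work

Both limited-adaptivity guarantees of [SDBS24] follow from one bound on the clipped error of the MLE. Beyond elementary probability and linear algebra, the proofs import only Ville's inequality and the covering number of a Euclidean ball. Every estimator and design is the solution of a convex program. We do not know whether the factor $e^{RS}$ in Theorem 3.1 can be replaced by a polynomial in $R$, $S$ and $\kappa$.

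## Appendix A: Regret Analysis of B-GLinIGW

### A.1 Additional Notation

If $2n\ge T$, the regret is at most $2n$ and the final bound (10) holds trivially. So assume $2n<T$.

We write $\mathbb E_{\mathcal X}$ for expectation over a fresh arm set $\mathcal X\sim\mathcal D$, with the history held fixed. Put
$$g(x)=\langle x^*-x,\theta^\star\rangle\ge0,\qquad v=\mathbb E_{\mathcal X}Z,\qquad q_k(\mathcal X)=\mathbb E_{y\sim\pi_k(\mathcal X)}\,q(y,\hat\theta_k).$$
For the warm-up and for each completed batch $k\ge2$, define the events
$$\mathcal E_1=\Big\{\sum_{t\le n}q(x_t,\hat\theta_1)\le\gamma\Big\},\qquad\mathcal E_k=\mathcal E_{k-1}\cap\{\mathbb E_{\mathcal X}q_k\le\gamma/m_k\}.$$

### A.2 Guarantees of the Warm-up Batch

**Lemma A.1.** *We have $\mathbb P(\mathcal E_k)\ge1-k/T$. On $\mathcal E_1$, we have $\theta^\star\in\Theta_1$, and $x^*\in\mathcal A$ for every arm set. Moreover, on $\mathcal E_1$, all $x\in\mathcal A$ and $\theta\in\Theta_1$ satisfy $\langle x,\theta\rangle\in J$ and*
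$$\mu(\langle x^*,\theta^\star\rangle)-\mu(\langle x,\theta^\star\rangle)\le U\,g(x),\qquad w\,\langle x,\theta-\theta^\star\rangle^2\le q(x,\theta).\tag{6}$$

*Proof.* On $\mathcal E_1$, inequality (3) with $c=2S$ gives
$$\|\hat\theta_1-\theta^\star\|_{\mathbf V}^2\le4S^2+4\kappa S^2\gamma\le\rho^2,$$
so $\theta^\star\in\Theta_1$.

By Cauchy–Schwarz, $|\langle x,\theta-\hat\theta_1\rangle|\le u$ for all $x\in\mathcal X$ and $\theta\in\Theta_1$. Hence $\langle x,\theta\rangle\in J$ for $x\in\mathcal A$. Also $\langle x^*,\hat\theta_1\rangle\ge\langle x^*,\theta^\star\rangle-u\ge\hat z-2u$, so $x^*\in\mathcal A$. The first inequality in (6) now follows from the mean value theorem, and the second from (3) with $c=1\vee|J|$.

The empirical form of Lemma 2.2 gives $\mathbb P(\mathcal E_1)\ge1-1/T$. For $k\ge2$, condition on a history before batch $k$ that lies in $\mathcal E_{k-1}$. The samples of the batch are then i.i.d. Since $\theta^\star\in\Theta_1$, the log-loss of $\hat\theta_k$ is at most that of $\theta^\star$. The population form gives $\lceil m_k\rceil\,\mathbb E_{\mathcal X}q_k\le\gamma$ with conditional probability at least $1-1/T$. ∎

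**Lemma A.2.** $\displaystyle\ \mathbb E\Big[\frac{v+2\hat v}{\sqrt{\hat v}}\Big]\le3\Big(\frac e{\sqrt{\hat\kappa}}+6\rho d\sqrt{\bar Z/n}\Big).$

*Proof.* We first bound the width $u$ by a standard leave-one-out argument. Draw $x_0\sim\pi_G(\mathcal X)$ for a fresh $\mathcal X$, and let $\mathbf V'=\mathbf V+x_0x_0^\top\preceq2\mathbf V$. The vectors $x_0,\dots,x_n$ are i.i.d., and $\sum_{t=0}^n\|x_t\|_{\mathbf V'^{-1}}^2=\operatorname{tr}(\mathbf I-\mathbf V'^{-1})\le d$. Lemma 2.3 and symmetry give
$$\mathbb E[u^2]\le\rho^2d\;\mathbb E\|x_0\|_{\mathbf V^{-1}}^2\le2\rho^2d\;\mathbb E\|x_0\|_{\mathbf V'^{-1}}^2\le2\rho^2d^2/n.$$

Next, by (2) and $|J|\le2S$, we always have $Z\le Ue^{|J|}(1\vee|J|)^2\le\bar Z$. If $\mathcal E_1$ holds and $4u\le1$, then $|J|\le1$ and $\langle x^*,\theta^\star\rangle\in J$, so $Z\le eU\le e^2\dot\mu(\langle x^*,\theta^\star\rangle)$. Thus on $\mathcal E_1$ every arm set satisfies
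$$Z\le e^2\dot\mu(\langle x^*,\theta^\star\rangle)+16\bar Zu^2.$$
Since $\mathcal E_1$ fails with probability at most $1/T\le1/n$, and $\rho d\ge1$,
$$\mathbb E[v]+\bar Z/n\le e^2/\hat\kappa+36\rho^2d^2\bar Z/n.\tag{7}$$

Finally, condition on the first $n$ rounds. Then $Z(\mathcal X),Z(\mathcal X_{n+1}),\dots,Z(\mathcal X_{2n})$ are positive and i.i.d. with mean $v$. This gives $\mathbb E[\hat v]\le\mathbb E[v]+\bar Z/n$. Using $Z(\mathcal X)\le\bar Z$ and symmetry, it also gives
$$\mathbb E\Big[\frac v{\hat v}\Big]=\mathbb E\Big[\frac{Z(\mathcal X)}{\hat v}\Big]\le\mathbb E\Big[\frac{(n+1)Z(\mathcal X)}{Z(\mathcal X)+\sum_{t=n+1}^{2n}Z(\mathcal X_t)}\Big]=1.$$
By Cauchy–Schwarz, the expectation in the lemma is at most
$$\sqrt{\mathbb E[v]\,\mathbb E[v/\hat v]}+2\sqrt{\mathbb E[\hat v]}\le3\sqrt{\mathbb E[v]+\bar Z/n}.$$
Now apply (7). ∎

### A.3 Bounding the Instantaneous Regret

**Lemma A.3.** *Let $k\ge2$. Given a history before batch $k$ that lies in $\mathcal E_{k-1}$, each round of batch $k$ has expected regret at most $4\eta_k(v+2\hat v)$.*

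*Proof.* For $2\le j\le k$, the policy $\pi_j$ satisfies
$$\mathbb E_{y\sim\pi_j}\hat g_j(y)\le\varepsilon_j,\qquad\langle x,h\rangle^2\le d\Big(1+\frac{\hat g_j(x)}{\varepsilon_j}\Big)\mathbb E_{y\sim\pi_j}\langle y,h\rangle^2\quad(x\in\mathcal A,\ h\in\mathbb R^d).\tag{8}$$
The first inequality holds because $p_j\hat g_j\le\varepsilon_j$. The second follows from Lemma 2.3, because $\pi_j$ plays each $y$ with probability at least $p_j(y)$ times its design weight.

We track how far the score error exceeds half the true gap:
$$\xi_j(\mathcal X)=\max_{x\in\mathcal A}\Big(|\langle x,\hat\theta_{j-1}-\theta^\star\rangle|-\tfrac12g(x)\Big).$$
This is nonnegative, since $x^*\in\mathcal A$. For $x,y\in\mathcal A$, the number $\langle y-x,\hat\theta_{j-1}\rangle$ differs from $g(x)-g(y)$ by at most $\frac12(g(x)+g(y))+2\xi_j$. Take $y=x^*$ for a lower bound, and maximize over $y$ for an upper bound:
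$$\tfrac12g(x)-2\xi_j\ \le\ \hat g_j(x)\ \le\ \tfrac32g(x)+2\xi_j.\tag{9}$$

We claim that $a_j:=\mathbb E_{\mathcal X}[U\xi_j]/\eta_j$ is at most $v/2+2\hat v$ for $2\le j\le k$. We use three identities that follow from (5):
$$U\varepsilon_j=\eta_jZ,\qquad w\varepsilon_j=\eta_jU,\qquad d\gamma/(m_{j-1}\eta_j^2)=\hat v.$$

*Base case.* By (6), $w\xi_2^2\le1/4\le d\gamma$. Hence
$$\xi_2\le\frac{\varepsilon_2}4+\frac{\xi_2^2}{\varepsilon_2}\le\frac{\varepsilon_2}4+\frac{d\gamma}{w\varepsilon_2}.$$
Multiplying by $U/\eta_2$ and averaging gives $a_2\le v/4+\hat v$, since $m_1=1$.

*Inductive step.* Let $2\le j<k$ and $h=\hat\theta_j-\theta^\star$. By (6), $\mathbb E_{y\sim\pi_j}\langle y,h\rangle^2\le q_j/w$. So (8) and the AM–GM inequality give, for all $x\in\mathcal A$,
$$|\langle x,h\rangle|\le\frac{\varepsilon_{j+1}}4\Big(1+\frac{\hat g_j(x)}{\varepsilon_j}\Big)+\frac{d\,q_j}{w\,\varepsilon_{j+1}}.$$
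Insert the upper bound in (9). Since $\varepsilon_{j+1}/\varepsilon_j=\eta_{j+1}/\eta_j\le1$, the coefficient of $g(x)$ is at most $3/8<1/2$. Therefore
$$\xi_{j+1}\le\frac{\varepsilon_{j+1}}4+\frac{\eta_{j+1}}{2\eta_j}\,\xi_j+\frac{d\,q_j}{w\,\varepsilon_{j+1}}.$$
Multiply by $U/\eta_{j+1}$, average over $\mathcal X$, and use $\mathbb E_{\mathcal X}q_j\le\gamma/m_j$. This yields
$$a_{j+1}\le v/4+a_j/2+\hat v,$$
which proves the claim.

By (8) and (9), $\mathbb E_{y\sim\pi_k}g(y)\le2\varepsilon_k+4\xi_k$. By (6), the expected regret of a round is thus at most
$$\mathbb E_{\mathcal X}[U(2\varepsilon_k+4\xi_k)]=\eta_k(2v+4a_k)\le4\eta_k(v+2\hat v).\qquad∎$$

### A.4 Proof of Theorem 3.1

The warm-up costs at most $2n$. For a round in batch $k\ge2$, the event $\mathcal E_{k-1}$ fails with probability at most $M/T$. These failures cost at most $M$ in expectation over all rounds.

Batch $k$ has at most $2m_k$ rounds, and $m_k\eta_k=\alpha\sqrt{d\gamma/\hat v}$. Lemmas A.3 and A.2 therefore give
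$$\mathbb E[\mathrm{Reg}_T]\le2n+M+8M\alpha\sqrt{d\gamma}\;\mathbb E\Big[\frac{v+2\hat v}{\sqrt{\hat v}}\Big]\le2n+M+24M\Big(e\alpha\sqrt{d\gamma/\hat\kappa}+6n\Big).\tag{10}$$
The last step uses $n^3\ge d^3\gamma\rho^2\bar Z\alpha^2$.

Here $M\le M_0=O(\log\log T)$ and $\gamma=O(d\log(ST))$. Since $\log(ST)\le S\log T$,
$$n=O\big(\kappa^{1/3}d^{5/3}S^2e^{2S/3}(\log T)^{2/3}\alpha^{2/3}\big).$$
For general $R$, apply (1) and note that $R^{5/3}(RS)^2e^{2RS/3}\le(RS)^{11/3}e^{2RS/3}=O(e^{RS})$. ∎

## Appendix B: Regret Analysis of RS-GLinUCB

Let $Q_t(\theta)=\sum_{s\le t}q(x_s,\theta)$, and define the decreasing sets
$$\mathcal C_t=\{\theta\in\Theta:Q_{t-1}(\theta)\le\gamma\}.$$
Let $\mathcal E$ be the event that $\hat\theta_\tau\in\mathcal C_\tau$ for every value taken by $\tau$. The empirical form of Lemma 2.2 gives $\mathbb P(\mathcal E)\ge1-\delta$.

### B.1 Confidence Sets

**Lemma B.1.** *On $\mathcal E$, for every $t$ and every $\theta\in\mathcal C_t$, we have $\|\theta-\theta^\star\|_{\mathbf H_t}\le\beta$.*

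*Proof.* We use strong induction on $t$. Fix $\theta\in\mathcal C_t$ and a round $s<t$, and let $\tau\le s$ be the update time in force in round $s$. Both $\theta$ and $\hat\theta_\tau$ belong to $\mathcal C_\tau$. The induction hypothesis and Cauchy–Schwarz give
$$|\langle x_s,\theta-\theta^\star\rangle|\le u_s,\qquad|\langle x_s,\hat\theta_\tau-\theta^\star\rangle|\le u_s.$$
It follows that $w_s\langle x_s,\theta-\theta^\star\rangle^2\le q(x_s,\theta)$:

- If $u_s\le1$, then $w_s\le\dot\mu(\langle x_s,\theta^\star\rangle)$ by (2), and (3) applies with $c=1$.
- If $u_s>1$, then $w_s\le\dot\mu(\langle x_s,\theta^\star\rangle)/(2S)^2$, and (3) applies with $c=2S$.

Summing over $s<t$, an empty sum when $t=1$, we obtain
$$\|\theta-\theta^\star\|_{\mathbf H_t}^2\le S^{-2}\|\theta-\theta^\star\|^2+Q_{t-1}(\theta)\le4+\gamma\le\beta^2.\qquad∎$$

### B.2 Bounding the Number of Policy Updates: Proof of Lemma 4.1

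Since $w_t\le1$, we have $\mathbf H_{T+1}\preceq(S^{-2}+T)\mathbf I$. Hence
$$\det\mathbf H_{T+1}/\det\mathbf H_1\le(1+S^2T)^d.\tag{11}$$
Each update at least doubles $\det\mathbf H_\tau$. The lemma follows from (11) and (1). ∎

### B.3 Proof of Theorem 4.2

We begin with the potential argument of [APS11]. After Step 1 of round $t$, the eigenvalues of $\mathbf H_\tau^{-1/2}\mathbf H_t\mathbf H_\tau^{-1/2}$ are at least $1$ and have product at most $2$. So $\mathbf H_t\preceq2\mathbf H_\tau$, and $u_t^2\le4\gamma\|x_t\|_{\mathbf H_t^{-1}}^2$.

We also have $1+w_t\|x_t\|_{\mathbf H_t^{-1}}^2=\det\mathbf H_{t+1}/\det\mathbf H_t$, and $y\wedge1\le2\log(1+y)$ for $y\ge0$. With (11), these facts give
$$\sum_{t=1}^T(w_tu_t^2\wedge1)\le8\gamma\sum_{t=1}^T\log\frac{\det\mathbf H_{t+1}}{\det\mathbf H_t}\le8\gamma d\log(1+S^2T)=:\Lambda.\tag{12}$$

*Rounds with $u_t>1$.* Each contributes at least $1/(4\kappa S^2)$ to the left side of (12). There are therefore at most $4\kappa S^2\Lambda$ such rounds, each with regret at most $1$.

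*Rounds with $u_t\le1$.* Write $z_t=\langle x_t,\theta^\star\rangle$, $z_t^*=\langle x_t^*,\theta^\star\rangle$ and $\hat z_t=\langle x_t,\hat\theta_\tau\rangle$. On $\mathcal E$, Lemma B.1 and the choice of $x_t$ give
$$\hat z_t-u_t\le z_t\le z_t^*\le\langle x_t^*,\hat\theta_\tau\rangle+\beta\|x_t^*\|_{\mathbf H_\tau^{-1}}\le\hat z_t+u_t.$$
By (2), on $[\hat z_t-u_t,\hat z_t+u_t]$ the slope $\dot\mu$ is at most $e\dot\mu(\hat z_t)=e^2w_t$, and also at most $e^2\dot\mu(z_t^*)$. Taking the geometric mean of these two bounds,
$$\mu(z_t^*)-\mu(z_t)\le2e^2\sqrt{\dot\mu(z_t^*)}\,\sqrt{w_tu_t^2}.$$
In these rounds $w_tu_t^2\le1$, so we can sum using Cauchy–Schwarz and (12).

Combining the two kinds of rounds, on $\mathcal E$ we have
$$\mathrm{Reg}_T\le2e^2\sqrt{\Lambda\textstyle\sum_t\dot\mu(z_t^*)}+4\kappa S^2\Lambda.$$
Since $\Lambda=O(d^2\log^2(ST/\delta))$, the theorem follows from (1). ∎

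## Appendix C: A Useful Property of GLMs

**Proof of Lemma 2.2.** Fix $x$ and $\theta$, and put $z=\langle x,\theta^\star\rangle$ and $\Delta=\langle x,\theta-\theta^\star\rangle$. For $r\sim P_z$ we have $\mathbb E\,e^{r\Delta/2}=e^{b(z+\Delta/2)-b(z)}$. So the square root of the likelihood ratio has mean
$$\mathbb E\exp\Big(\tfrac12\big(r\Delta-b(z+\Delta)+b(z)\big)\Big)=e^{-G},$$
where
$$G=\frac{b(z)+b(z+\Delta)}2-b\Big(z+\frac\Delta2\Big)=\frac12\int_0^{\Delta/2}\!\!\int_0^{\Delta/2}\dot\mu(z+y+y')\,dy\,dy'.$$
Keep only the part of the integral with $|y|,|y'|\le(|\Delta|\wedge1)/2$. There the integrand is at least $\dot\mu(z)/e$, by (2). Writing $q=q(x,\theta)\le1/4$, we get $G\ge q/(8e)\ge q/22$. Hence
$$e^{-G}\le\frac1{1+q/22}\le1-\frac q{24}.$$

Now define
$$F_t(\theta)=\tfrac1{24}Q_t(\theta)-\tfrac12\big(L_t(\theta)-L_t(\theta^\star)\big).$$
Average the last inequality over the conditional law of $x_t$ given $\mathcal F_{t-1}$, and use $1-y\le e^{-y}$. This shows that, for fixed $\theta$, the process $e^{F_t(\theta)}$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, such a process ever exceeds a level $a$ with probability at most $1/a$.

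The ball $\Theta$ has a $(1/T)$-net of size at most $(1+2ST)^d\le(3ST)^d$. By a union bound, with probability at least $1-\delta$, we have $F_t\le d\log(3ST)+\log(1/\delta)$ at every net point and for every $t$.

As functions of $\theta$, the clipped error is $\frac12$-Lipschitz, and each log-loss term is $1$-Lipschitz because $|\mu-r|\le1$. So $F_t$ is $T$-Lipschitz. On the same event, for all $t$ and all $\theta\in\Theta$,
$$F_t(\theta)\le1+d\log(3ST)+\log(1/\delta)\le\gamma/24.$$
If $L_t(\theta)\le L_t(\theta^\star)$, this gives $Q_t(\theta)\le\gamma$. ∎

## Appendix D: The Exponent in the Batched Bound

This appendix justifies Remark 1.1 and is not used in the proofs above. For rewards in $[0,R]$, the exponent in (2) is $R|z-z'|$. The per-round analysis in Appendix A of [SDBS24] omits this factor $R$, which produces the printed $e^{2S}$. The following example is in the spirit of [DMV19].

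**Proposition D.1.** *For $R=30$, no algorithm, even a fully adaptive one, satisfies the bound of Corollary 3.2 on all instances with $e^{2S}$ in place of $e^{2RS}$.*

*Proof.* Let $T$ be large, $S=\frac1{24}\log(4T)$ and $M=M_0$. Let $\nu$ put mass $1$ at $0$ and mass $e^{-RS}$ at $R$. An arm with score $z$ then pays $R$ with probability $p(z)=1/(1+e^{R(S-z)})$, and $\dot\mu=R^2p(1-p)$.

Take a binary linear code of length $d=O(\log T)$ with at least $4T$ words, in which every nonzero word has relative weight in $[2/5,3/5]$. A random generator matrix yields such a code, by Hoeffding's inequality and a union bound. In every round, offer the unit vectors $d^{-1/2}((-1)^{c_i})_{i\le d}$ for all codewords $c$. Distinct arms have inner product in $[-1/5,1/5]$.

Choose $x^*$ uniformly among the arms and set $\theta^\star=Sx^*$. Because the code is linear, $\kappa$, $\kappa^*$ and $\hat\kappa$ do not depend on this choice. All scores lie in $[-S/5,S]$, so $\kappa\le e^{6RS/5}=(4T)^{3/2}$. Also $e^{2S}=(4T)^{1/12}$, $1/\kappa^*=R^2/4$ and $\alpha\le2\sqrt T$. The proposed bound is therefore $\widetilde O(T^{1/2+1/12+1/3})=\widetilde O(T^{11/12})$.

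The optimal arm pays $R$ with probability $1/2$. Every other arm does so with probability at most $e^{-4RS/5}=1/(4T)$. Fix the internal randomness of the algorithm, and consider its run when all rewards are zero. That run plays at most $T$ arms, so it misses $x^*$ with probability at least $3/4$. When it does, the actual run coincides with it with probability at least $3/4$.

Thus, with probability at least $1/2$, the algorithm never plays $x^*$ and loses at least $R/4$ in every round. For some choice of $x^*$, its expected regret is at least $RT/8$. This exceeds the proposed bound for large $T$. ∎
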